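\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\par\bigskip\noindent{\large\bf #1}\par\medskip}
\newcommand{\sub}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\par}

\begin{document}

\title{Limits of re-modeling for high-dimensional\\ non-sparse models with log-concave designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After variable selection in a non-sparse linear model, the discarded predictors bias the working model. Lin, Zhu and Gai proposed to repair it with a nonparametric function of a few linear indices, relying on a linearity condition that holds for elliptical designs. We determine what such a repair can achieve, at the population level, when the design is only log-concave. Suppose that $q$ predictors are kept, $m$ are discarded, $q\le k\le m/2$, and the indices are chosen from the design distribution alone. We construct a log-concave design, with standard normal discarded predictors and a cross-covariance of rank one, in which any $k$ linear indices of the discarded predictors leave a squared bias of at least $cq/k$ for some unit coefficient vector. The bound persists for indices with added Gaussian noise and effective dimension at most $k$. Conversely, every log-concave design has such noisy indices with squared bias at most $22q/k$ times the variance of the discarded signal, for all coefficient vectors at once. If the discarded predictors are normal, $k$ noisy indices are enough. For $k\ge 2q$, the same order is reached by $k$ noiseless indices in every log-concave design, up to a factor $\log^3k$.

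\medskip
{\it Keywords.} Bias correction, information bottleneck, linearity condition, log-concave design, lower bound, nonparametric adjustment.

\medskip
{\it AMS subject classification}: 62J05, 62G08, 62B10, 52A23.

\medskip
{\it Running head.} Limits of re-modeling.
\end{abstract}

\head{1. Introduction}

We study the linear model $Y=\theta^\tau Z+\gamma^\tau U+\varepsilon$ after a selection step has kept the $q$ predictors in $Z$ and discarded the $m=p-q$ predictors in $U$. The model is non-sparse, so no entry of $\gamma$ has to vanish, and the sub-model in $Z$ alone is biased. Lin, Zhu and Gai (2011) proposed to rebuild it as a partially linear model whose nonparametric part depends on a short vector $V$ of linear indices. Since $\gamma$ cannot be estimated well, one $V$ has to serve for every $\gamma$. Their Lemma 3.2 asserts that $r+1$ indices remove the bias, where $r$ is the rank of a cross-covariance matrix. It assumes a linearity condition, which is exact for elliptical designs and which they expect to hold approximately in high dimension. The following issue remains.

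\begin{itemize}
\item When the design is not elliptical, conditioning on one index can make $Z$ informative about another direction of $U$, which then needs an index of its own. It is not clear that this process stops, or that the remaining bias can be made small with a number of indices that does not grow with $p$. How small can $k$ indices make the bias?
\end{itemize}

We answer this for log-concave designs. The class contains the normal laws, the uniform laws on convex bodies, and linear mixtures of independent exponential, logistic or uniform sources. For $q\le k\le m/2$, the worst-case squared bias, relative to $\Var(\gamma^\tau U)$, has order $q/k$ in the following sense.

The lower bound comes from an explicit design in which $U$ is standard normal and $\Cov(U,Z)$ has rank one. It holds for any $k$ linear indices of $U$. It also holds if Gaussian noise is added to the indices and only their effective dimension, defined in Section 2, is limited to $k$. A version covers noiseless indices that involve $Z$, as those of Lin, Zhu and Gai do, unless they nearly destroy the identifiability of $\theta$.

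The upper bound is $22q/k$. It holds for every log-concave design, with noisy indices of effective dimension at most $k$. If $U$ is normal, the actual number of indices is at most $k$, and there is a version for uniformly log-concave $U$. The bound involves neither $m$, nor any smoothness of the density, nor the strength of the dependence between $Z$ and $U$. For $k\ge2q$ noiseless indices we obtain the same order up to a factor $\log^3k$.

There is a sizeable literature on the linearity condition. Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) show, under regularity conditions, that it holds approximately for most low-dimensional projections of a high-dimensional vector. This does not cover a given block $Z$ together with indices adapted to it. Li and Dong (2009) avoid the condition by solving an inverse regression equation, which is implied by the unbiasedness studied here. They estimate its solution space when the dimension is given. Hu, Tian and Yang (2024) and Bateni {\it et al.} (2026) count the linear scores needed for a different goal, that of competing with linear predictors under many loss functions.

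Closest to our upper bounds is the chain-rule argument behind correlation rounding (Montanari 2008; Raghavendra and Tan 2012), with its Gaussian-noise versions (Eldan 2020; El Alaoui and Montanari 2022). Applied to our problem with normal $U$, it gives a bound of order $I(Z;U)/k$, where $I$ is mutual information. The reduction of Zahm {\it et al.} (2022) gives bounds in terms of Fisher information. Neither information is bounded over log-concave designs, even when $q=1$ and $U$ is normal. We remove them by maximizing a criterion of information bottleneck type (Tishby, Pereira and Bialek 1999). For jointly normal vectors, Chechik {\it et al.} (2005) found that the solution is a noisy linear projection of low rank. We show that, within noisy linear projections, log-concavity already forces the solution to be small. We know of no earlier lower bound for the problem.

Section 2 reviews the re-modeling method and defines its bias. Section 3 gives the example and the lower bounds. Section 4 constructs indices that attain them. Section 5 draws the consequences for prediction and inference. All proofs are in the Appendix.

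\head{2. A brief review for re-modeling}

The full model is
\[
Y=\theta^\tau Z+\eta,\qquad \eta=\gamma^\tau U+\varepsilon, \tag{2.1}
\]
where $X=(Z^\tau,U^\tau)^\tau$ is centered, $E(\varepsilon|X)=0$, and all variables have finite variance. The split of $X$ is regarded as given, and $\Sigma=\Cov(U)$ is nonsingular. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{L_2}$ for the root mean square, and $e_j$ for coordinate vectors. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

An {\it adjustment variable} is a vector
\[
V=AU+\zeta, \tag{2.2}
\]
where $A$ is a non-random matrix and $\zeta$ is a centered normal vector, possibly degenerate, independent of $(X,\varepsilon)$. We call $V$ {\it noiseless} if $\zeta=0$. The noise can be simulated; adding it amounts to appending pseudo-variables with zero coefficients to $U$. The {\it effective dimension} of $V$ is
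\[
\df(V)=\tr\{\Sigma^{-1}\Cov(\hat U)\},
\]
where $\hat U$ is the best linear predictor of $U$ from $V$. This is the sum of the squared canonical correlations of $U$ and $V$. It is at most the dimension of $V$, and it equals the rank of $A$ when $V$ is noiseless.

With $g(V)=E(\eta|V)$ and $\xi=\eta-g(V)$, the rebuilt model is
\[
Y=\theta^\tau Z+g(V)+\xi. \tag{2.3}
\]
Following Lin, Zhu and Gai (2011), we call it identifiable if $S=E\Cov(Z|V)$ is positive definite, and unbiased if $E(\xi|Z,V)=0$. When $X$ has a density, every variable (2.2) gives an identifiable model, since $S\ge E\Cov(Z|U)>0$. We measure the bias by
\[
b_V(\gamma)=\|E(\xi|Z,V)\|_{L_2}=\|E(\gamma^\tau U|Z,V)-E(\gamma^\tau U|V)\|_{L_2},
\]
which is a seminorm in $\gamma$, and by its largest relative square
\[
\mathcal B(V)=\sup_{\gamma\ne0}\ b_V^2(\gamma)/\gamma^\tau\Sigma\gamma .
\]
For an elliptical design, $V=\Cov(Z,U)\Sigma^{-1}U$ has $\mathcal B(V)=0$. Indeed, all regressions are then linear, and the partial covariance of $Z$ and $U$ given $V$ is zero.

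The indices of Lin, Zhu and Gai may also involve $Z$. The definitions of $S$, $b_V$ and $\mathcal B$ apply to them unchanged. The next lemma explains why we take (2.2) as the basic form.

\sub{Lemma 2.1} {\it Let $V=A_1Z+A_2U$ and suppose that $S\ge sI_q$ with $s>0$. Then $V=A_2(U-DZ)$ for a matrix $D$ with $\|D\|\le s^{-1/2}\sup_{\|\gamma\|=1}b_V(\gamma)$.}

\medskip
Thus a noiseless index that makes (2.3) identifiable and unbiased for all $\gamma$ must have $A_1=0$, whatever the design.

\head{3. Lower bounds for the bias}

\sub{3.1 Conditions.} We use two conditions on the design.
\begin{itemize}
\item[(C1)] $X$ has a log-concave density on $\R^{q+m}$.
\item[(C2)] For a positive definite matrix $\Omega$, the density of $U$ is $\exp(-u^\tau\Omega^{-1}u/2)$ times a log-concave function.
\end{itemize}
Condition (C2) concerns the marginal law of $U$ only. A normal $U$ satisfies it with $\Omega=\Sigma$.

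\sub{3.2 The example.} Fix an integer $N$ with $q\le N\le m$, and a number $0<\delta\le1/5$. Put $\ell=\lceil N/q\rceil$. Split $\{1,\ldots,N\}$ into blocks $J_1,\ldots,J_q$ of size at most $\ell$, with $1\in J_1$. Define
\[
h_1(u)=u_1,\qquad h_j(u)=(\cos u_{j-1}-\ee^{-1/2})\sin u_j,\quad 2\le j\le N.
\]
The design is
\[
U\sim N(0,I_m),\qquad Z_a=\phi_a(U)+L_a,\qquad \phi_a=\frac{\delta}{\sqrt\ell}\sum_{j\in J_a}h_j, \tag{3.1}
\]
for $a=1,\ldots,q$. Here the $L_a$ have density $\ee^{-|t|}/2$ and are independent of each other and of $U$.

\sub{Lemma 3.1} {\it The design (3.1) satisfies (C1), and (C2) with $\Omega=I_m$. The matrix $\Cov(U,Z)$ has rank one, and $I(Z;U)\le q\delta^2/2$.}

\medskip
Only $U_1$ is correlated with $Z$. Given $U_{j-1}$, however, $h_j$ is a multiple of $\sin U_j$, so adjusting for one predictor exposes the next. The difficulty is to show that oblique or noisy indices cannot let this chain fade out gradually.

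\sub{3.3 Indices of the discarded predictors.}

\sub{Theorem 3.2} {\it In the design (3.1), every adjustment variable (2.2) satisfies
\[
\max_{j\le N}b_V(e_j)\ \ge\ c\,\delta\sqrt{\frac qN}\ \max_{j\le N}\Var(U_j|V)\ \ge\ c\,\delta\sqrt{\frac qN}\Big(1-\frac{\df(V)}N\Big).
\]}

With $N=2k$ and $\delta=1/5$, the squared bias is at least $cq/k$ whenever $\df(V)\le k$, and a single discarded predictor is responsible for it. With $N=m$, the model is unbiased for all $\gamma$ only if $V$ determines the whole of $U$. This is so however small $\delta$ is.

\sub{Remark 3.1.} {\it Some joint condition such as (C1) is needed for the bias to decrease at all. Take $q=N=m$ and $\delta=1/5$. Replace $Z$ by its image under a Borel isomorphism, modulo null sets, that carries its law to $N(0,1)$. This leaves $b_V$ unchanged. In the resulting design $q=1$, both $Z$ and $U$ are standard normal, and $\mathcal B(V)\ge c$ whenever $\df(V)\le m/2$.}

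\sub{3.4 Indices that involve the kept predictors.}

\sub{Theorem 3.3} {\it There is an absolute constant $\delta_0>0$ with the following property. In the design (3.1) with $\delta\le\delta_0$, let $V=A_1Z+A_2U$ have at most $N/2$ components and satisfy $S\ge sI_q$ with $s>0$. Then
\[
\mathcal B(V)\ge c\,\min\{s,\ \delta^2q/N\}.
\]}

Some dependence on $s$ is unavoidable, because $V=Z$ has no bias and leaves $\theta$ unidentified. The theorem covers the variable $(\alpha^\tau U,W^\tau)^\tau$ of Lin, Zhu and Gai (2011), for any $\alpha$ and any instruments that are fixed before $\gamma$, as long as it is identifiable and has at most $N/2$ components.

\head{4. Choice of $A$ and attainability}

\sub{4.1 Construction.} Assume (C1) and fix $k\ge1$. We treat two cases together. Case (i) needs nothing more, and case (ii) also assumes (C2).

{\bf Step 1.} Transform $U$ linearly so that $\Sigma=I_m$ in case (i), or $\Omega=I_m$ in case (ii). For a positive semidefinite matrix $\Lambda$, put $\pi(\Lambda)=\tr\Lambda$ in case (i) and $\pi(\Lambda)=\log\det(I_m+\Lambda)$ in case (ii).

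{\bf Step 2.} With $\lambda=22q/k$ and an independent $G\sim N(0,I_m)$, maximize
\[
2I(Z;\Lambda^{1/2}U+G)-\lambda\,\pi(\Lambda) \tag{4.1}
\]
over all such $\Lambda$.

{\bf Step 3.} Write a maximizer as $\sum_{i=1}^d\alpha_iv_iv_i^\tau$, with $\alpha_i>0$ and orthonormal $v_i$. Let $V$ have components $\sqrt{\alpha_i}\,v_i^\tau U+\zeta_i$, where $\zeta\sim N(0,I_d)$.

\sub{Theorem 4.1} {\it Under (C1), the maximum in Step 2 is attained, and the following hold for all $\gamma$ at once.
\begin{itemize}
\item[(i)] In case (i), $\df(V)\le k$ and $b_V^2(\gamma)\le 22\,(q/k)\,\gamma^\tau\Sigma\gamma$.
\item[(ii)] In case (ii), $V$ has at most $k$ components and $b_V^2(\gamma)\le 22\,(q/k)\,\gamma^\tau\Omega\gamma$.
\end{itemize}
If $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, the same bounds hold for $2\sigma^2I(Z;\eta|V)$ in place of $b_V^2(\gamma)$.}

\sub{Remark 4.1.} {\it At the maximizer, no direction has squared bias above $\lambda$, and each direction in use has a suitably weighted squared bias of exactly $\lambda$. Log-concavity bounds a weighted sum of these biases by $22q$, and this limits the size of $V$. The quantity $I(Z;U)$ does not enter. It can be large even for uncorrelated $Z$ and $U$: the log-concave density proportional to $\ee^{-z}1\{z\ge\|u\|^2/2\}$ has $q=1$, normal $U$, and $I(Z;U)=\frac12\log m+O(1)$.}

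\sub{4.2 Noiseless indices.} In case (i), $V$ may have more than $k$ components. The next result limits the actual dimension for every log-concave design and uses no noise. Its proof combines the chain-rule argument cited in Section 1 with a bound on the information carried by $k$ indices.

\sub{Theorem 4.2} {\it Assume (C1) and $k\ge2q$. There is a noiseless $V$ with at most $k$ components such that
\[
\mathcal B(V)\le Cq\,(\log k)^3/k .
\]
If (C2) holds as well, the same $V$ has $b_V^2(\gamma)\le Cq\,k^{-1}(\log k)\,\gamma^\tau\Omega\gamma$ for all $\gamma$.}

\sub{4.3 The optimal order.} Theorem 3.2 with $N=2k$, together with Theorems 4.1 and 4.2, gives the following summary.

\sub{Corollary 4.3} {\it For integers $q\le k\le m/2$,
\[
c\,\frac qk\ \le\ \sup_{\text{designs with (C1)}}\ \ \inf_{\df(V)\le k}\ \mathcal B(V)\ \le\ 22\,\frac qk .
\]
The same bounds hold if $U$ is required to be normal and $V$ to have at most $k$ components. If instead $V$ is required to be noiseless and $k\ge2q$, the middle term lies between $cq/k$ and $Cq(\log k)^3/k$.}

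\medskip
We have not determined whether a logarithmic factor is needed for noiseless indices.

\head{5. Prediction and inference}

The bias is a loss in prediction:
\[
\min_f E\{Y-\theta^\tau Z-f(V)\}^2=E\{Y-E(Y|Z,V)\}^2+b_V^2(\gamma).
\]
The lower bounds therefore apply however the nonparametric part of (2.3) is fitted.

Now consider the asymptotic setting of Lin, Zhu and Gai (2011). There $q$ is fixed, $\log p$ has order $n^{c_1}$ with $0<c_1<1$, and part 2) of their condition (C0) requires
\[
\|\gamma\|_{\ell_1}=c_2n^{(c_1-1)/2},\qquad \max_j|\gamma_j|=o(n^{(c_1-1)/2}). \tag{5.1}
\]
The effective dimension needed to bring the bias below the sampling error turns out to have order $\log p$.

\sub{Corollary 5.1} {\it In this setting the following hold.
\begin{itemize}
\item[(i)] Assume (C1), bounded $\|\Sigma\|$ and $\liminf k/\log p>0$. Then the variable of Theorem 4.1(i) has $\sqrt n\,b_V(\gamma)\to0$ for every sequence $\gamma$ satisfying (5.1). Suppose also that $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$ fixed. Then the law of $n$ independent copies of $(Y,Z,V)$ is within total variation $o(1)$ of a law under which (2.3) holds with the same $\theta$ and $g$, and $\xi$ is conditionally independent of $Z$ given $V$.
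\item[(ii)] If $k=o(\log p)$, there are designs with (C1) and $U\sim N(0,I_m)$ such that, for any variables (2.2) with $\df(V)\le k$, some sequence $\gamma$ satisfying (5.1) has $\sqrt n\,b_V(\gamma)\to\infty$.
\end{itemize}}

So an adjustment of fixed dimension, which is enough under ellipticity, is not enough under log-concavity.

All these results concern linear indices computed from the design distribution; we do not address the estimation of $A$. The lower bounds concern the regression function in (2.3). They do not rule out estimating $\theta$ in another way, since the residual of the linear regression of $Z$ on $U$ is a valid instrument in every design with nonsingular covariance.

\head{Appendix: Proofs}

We use the following known facts.
\begin{itemize}
\item[(F1)] Integrating out variables preserves log-concavity. Hence linear images and conditional laws of a log-concave law are log-concave (Pr\'ekopa 1973).
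\item[(F2)] A real log-concave $T$ with mean 0 and variance 1 has $P(T\ge0)\ge1/\ee$, density at most 1, and $P(|T|>t)\le \ee^{1-t}$ (Lov\'asz and Vempala 2007, Section 5).
\item[(F3)] If $W$ has a log-concave density $f$ on $\R^d$, then $f^*=\sup f$ is finite and $E\log\{f^*/f(W)\}\le d$ (Bobkov and Madiman 2011). In particular, its entropy is finite.
\item[(F4)] Let $U$ have density $\exp(-\|\Gamma u\|^2/2)$ times a log-concave function, on $\R^m$ or on an affine subspace. For a unit vector $x$, the variable $T=x^\tau\Gamma(U-EU)$ satisfies $E\ee^{tT}\le \ee^{t^2/2}$ for all $t$. Indeed, unless $T=0$, (F1) shows that every exponential tilt of its law is a standard normal density times a log-concave function. Such a law has variance at most 1 (Brascamp and Lieb 1976).
\item[(F5)] Let $W$ be real with finite variance, and let $T_t=\sqrt t\,W+G_0$ with an independent $G_0\sim N(0,1)$. Then $2I(W;T_t)=\int_0^tE\Var(W|T_s)\,ds$, and the integrand is continuous on $[0,\infty)$ (Guo, Shamai and Verd\'u 2005).
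\end{itemize}

\sub{Proof of Lemma 2.1.} Let $R=Z-E(Z|V)$ and $D=E(UR^\tau)S^{-1}$. From $E(VR^\tau)=0$ and $E(ZR^\tau)=S$ we get $A_1=-A_2D$. The vector $R$ is a function of $(Z,V)$ and $E(R|V)=0$. For unit vectors $\gamma$ and $x$ it follows that
\[
\gamma^\tau Dx=E\big[\{E(\gamma^\tau U|Z,V)-E(\gamma^\tau U|V)\}R^\tau S^{-1}x\big]\le b_V(\gamma)(x^\tau S^{-1}x)^{1/2},
\]
and the last factor is at most $s^{-1/2}$. \done

\sub{Proof of Lemma 3.1.} The density of $X$ is proportional to $\ee^{-H}$, where
\[
H(z,u)=\frac{\|u\|^2}2+\sum_a|z_a-\phi_a(u)|
=\max_{t\in\{-1,1\}^q}\Big\{\frac{\|u\|^2}2+\sum_at_a(z_a-\phi_a(u))\Big\}.
\]
The absolute row sums of the Hessian of any sum $\sum_j\pm h_j$ are at most 5. Since $\delta\le1/5$, each function in braces is convex, and so is $H$.

For $j\ge2$ we have $E\nabla h_j(U)=0$. Gaussian integration by parts then gives $\Cov(U,Z)=\delta\ell^{-1/2}e_1e_1^\tau$. The $h_j(U)$ are martingale differences with second moments at most 1. Hence the $\phi_a(U)$ are centered and uncorrelated, and
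\[
E\phi_a^2\le\delta^2,\qquad \Cov(Z)\le(2+\delta^2)I_q. \tag{A.1}
\]
The Kullback--Leibler divergence of $L_a+t$ from $L_a$ is $|t|+\ee^{-|t|}-1\le t^2/2$. Therefore $I(Z;U)\le\sum_aE\phi_a^2/2\le q\delta^2/2$. \done

\medskip
The lower bounds rest on a deterministic lemma. Let $a(j)$ be the block containing $j$, and put
\[
F_a(v)=\sum_{i\in J_a,\ i\ge2}(\cosh v_{i-1}-1)\sinh v_i,\qquad v\in\R^m .
\]

\sub{Lemma A.1} {\it Let $Q$ be symmetric with $0\le Q\le I_m$. Put $y_1=e_1$ and $y_j=\ee^{-1}\nabla F_{a(j)}(e_{j-1}-Qe_{j-1})$ for $2\le j\le N$. Then
\[
\max_{j\le N}Q_{jj}\le C\max_{j\le N}|e_j^\tau Qy_j| .
\]}

\sub{Proof.} Let $\omega$ be the maximum on the right, and put $\nu_j=Q_{jj}^{1/2}$ and $\nu_0=0$. Then
\[
\nu_j\le1,\qquad |Q_{ij}|\le\nu_i\nu_j,\qquad \|Qe_j\|\le\nu_j,\qquad \nu_1^2\le\omega .
\]
Fix $j\ge2$, and write $F=F_{a(j)}$ and $w=Qe_{j-1}$. Direct differentiation gives $\nabla F(e_{j-1})=(\cosh1-1)e_j$. The only nonzero entries of $\nabla^2F(e_{j-1})$ are in positions $(j-1,j)$, $(j,j-1)$ and possibly $(j-2,j-2)$, and they equal $\sinh1$.

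The segment from $e_{j-1}$ to $e_{j-1}-w$ lies in the unit ball. There each summand of $F$ has bounded third derivatives. Each summand involves two coordinates, and each coordinate occurs in at most two summands. Taylor's formula, applied to one summand at a time, yields
\[
\ee\,y_j=(\cosh1-1)e_j-\nabla^2F(e_{j-1})w+\rho,\qquad \|\rho\|\le C\|w\|^2\le C\nu_{j-1}^2 .
\]
Multiplying by $e_j^\tau Q$ and using $|w_i|\le\nu_i\nu_{j-1}$, we obtain
\[
(\cosh1-1)\nu_j^2\le \ee\,\omega+\sinh1\,\big(2\nu_j^2\nu_{j-1}^2+\nu_j\nu_{j-1}\nu_{j-2}^2\big)+C\nu_j\nu_{j-1}^2 .
\]
The terms after $\ee\,\omega$ are at most $C\nu_j\max(\nu_{j-1},\nu_{j-2})^2$ in total. So there is an absolute constant $C_1\ge1$ with
\[
\nu_j^2\le C_1\{\omega+\max(\nu_{j-1},\nu_{j-2})^4\}.
\]
If $\omega\le1/(4C_1^2)$, induction gives $\nu_j^2\le2C_1\omega$ for all $j\le N$. Otherwise $\nu_j^2\le1\le4C_1^2\omega$. \done

\sub{Proof of Theorem 3.2.} The pair $(U,V)$ is jointly normal. Thus $\hat U=E(U|V)$, and $U-\hat U$ is independent of $V$. Its covariance $Q$ satisfies $0\le Q\le I_m$, and
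\[
\Cov(U,\hat U)=\Cov(\hat U)=I_m-Q,\qquad Q_{jj}=\Var(U_j|V).
\]
In particular $\sum_{j\le N}(1-Q_{jj})\le\df(V)$, which proves the second inequality.

For the first, define test functions
\[
\chi_1=1,\qquad \chi_j=\frac{\cos\hat U_{j-1}}{E\cos\hat U_{j-1}}-1\quad(j\ge2),\qquad \psi_j=Z_{a(j)}\chi_j .
\]
Since $E\cos\hat U_{j-1}\ge \ee^{-1/2}$, we have $|\chi_j|\le3$, and $\|\psi_j\|_{L_2}\le5$ by (A.1). We claim that
\[
E\{\chi_j\nabla\phi_{a(j)}(U)\}=\delta\ell^{-1/2}y_j . \tag{A.2}
\]
For $j=1$ this follows from $E\nabla h_i(U)=0$, $i\ge2$. For $j\ge2$, let $v=\Cov(U,\hat U_{j-1})=e_{j-1}-Qe_{j-1}$. The normal characteristic function shows that every real trigonometric polynomial $f$ satisfies
\[
E\{f(U)\cos\hat U_{j-1}\}=E\cos\hat U_{j-1}\cdot\operatorname{Re}Ef(U+\sqrt{-1}\,v).
\]
For $i\ge2$ we have $Eh_i(U+x)=\ee^{-1}(\cos x_{i-1}-1)\sin x_i$. Its gradient at $x=\sqrt{-1}\,v$ equals $\ee^{-1}\nabla_v\{(\cosh v_{i-1}-1)\sinh v_i\}$. The term $h_1$ contributes nothing, because $E\chi_j=0$. Summing over the block proves (A.2).

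The variable $L_{a(j)}$ is centered and independent of $(U,V)$. Gaussian integration by parts in $U-\hat U$, followed by (A.2), therefore gives
\[
E\{\psi_j\,\gamma^\tau(U-\hat U)\}=\delta\ell^{-1/2}\gamma^\tau Qy_j . \tag{A.3}
\]
Since $\psi_j$ is a function of $(Z,V)$, the left side is at most $5b_V(\gamma)$ in absolute value. Now take $\gamma=e_j$, apply Lemma A.1, and use $\ell\le2N/q$. \done

\sub{Proof of Theorem 3.3.} Let $b=\mathcal B(V)^{1/2}$, and let $P$ be the orthogonal projection onto the row space of $A_2$. By Lemma 2.1 we may take $V=P(U-DZ)$ with $\|D\|\le b/\sqrt s$.

Apply the preceding proof to the noiseless variable $PU$, for which $\hat U=PU$ and $Q=I_m-P$. As $P$ has rank at most $N/2$, Lemma A.1 and (A.3) give an index $j\le N$ such that $\gamma=Qe_j$ satisfies
\[
|E(\psi_j\gamma^\tau U)|\ge c\,\delta\ell^{-1/2}.
\]
The vector $PU=V+PDZ$ is a function of $(Z,V)$, and hence so is $\psi_j$. Since $\|\gamma\|\le1$,
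\[
5b\ \ge\ c\,\delta\ell^{-1/2}-\|E(\psi_j|V)\|_{L_2}\,\|E(\gamma^\tau U|V)\|_{L_2}. \tag{A.4}
\]
We bound the last two factors. For $w\in\R^m$ put $M_w=\sum_a\sgn(L_a)\,w^\tau\nabla\phi_a(U)$. The variables $w^\tau\nabla h_i(U)$, $i\ge2$, are centered and bounded by $2(|w_{i-1}|+|w_i|)$. Two of them are independent when their indices differ by at least 2. Also $w^\tau\nabla h_1=w_1$. Hence
\[
EM_w^2=\sum_aE(w^\tau\nabla\phi_a)^2\le C\delta^2\|w\|^2/\ell . \tag{A.5}
\]
Let $\partial$ be the derivative along a direction of $\R^{q+m}$ that leaves $V$ fixed. For Lipschitz $f$, integration along lines gives
\[
E(\partial f-f\,\partial H\,|\,V)=0 .
\]

First take the direction $(0,\gamma)$ and $f=1$. Then $\partial H=\gamma^\tau U-M_\gamma$, so (A.5) gives $\|E(\gamma^\tau U|V)\|_{L_2}\le C\delta\ell^{-1/2}$.

Next let $a=a(j)$ and $w=De_a$. Take the direction $(e_a,w)$ and $f=1+|L_a|$, where $L_a=Z_a-\phi_a(U)$. Then $\partial H=w^\tau U+\sgn(L_a)-M_w$, and
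\[
\partial f-f\,\partial H=-L_a-\sgn(L_a)\,w^\tau\nabla\phi_a-(1+|L_a|)(w^\tau U-M_w).
\]
Here $|L_a|$ is independent of $U$ and of all the signs. By (A.5), $\|E(L_a|V)\|_{L_2}\le C\|D\|$, and therefore $\|E(Z_a|V)\|_{L_2}\le\delta+C\|D\|$.

For $j\ge2$, the variable $\chi_j$ is a 2-Lipschitz function, bounded by 3, of $V_{j-1}+e_{j-1}^\tau PDZ$. Dropping the second term changes $\psi_j$ by at most $C\|D\|$ in $L_2$, because (A.1) and (F2) bound the fourth moments of linear forms in $Z$. Thus, for every $j$,
\[
\|E(\psi_j|V)\|_{L_2}\le3\delta+C\|D\| .
\]
Now (A.4) reads $5b\ge\delta\ell^{-1/2}(c-C\delta-C\|D\|)$. Choose $\delta_0$ so that $C\delta_0\le c/4$. If $C\|D\|\le c/4$, then $b\ge c\delta\ell^{-1/2}/10$. Otherwise $b\ge\sqrt s\,\|D\|\ge c\sqrt s/(4C)$. \done

\medskip
For the upper bound we need to control how far a conditional mean can move. The proof is a midpoint argument of the usual Brunn--Minkowski kind.

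\sub{Lemma A.2} {\it Let $(Z,U)$ have a log-concave density on $\R^q\times\R^m$. Suppose that the density of $U$ is $\exp(-\|\Gamma u\|^2/2)$ times a log-concave function, where $\Gamma$ may be singular. Then
\[
E\|\Gamma\{E(U|Z)-EU\}\|^2\le22q .
\]}

\sub{Proof.} Let $f$ be the density of $Z$, and fix $z$ with $f(z)>0$. Write $\Gamma\{E(U|Z=z)-EU\}=\mu x$ with $\|x\|=1$, and suppose that $\mu>0$. Put $T=x^\tau\Gamma(U-EU)$ and
\[
K(y,t)=f(y)\,P(T\ge t\,|\,Z=y).
\]
By (F1), $K$ is log-concave in $(y,t)$. By (F2), $K(z,\mu)\ge f(z)/\ee$ and $\int K(y,0)\,dy\ge1/\ee$. Also $K\le f^*$. Using (F4) in the first step,
\begin{align*}
\ee^{-\mu^2/8}\ge P(T\ge\mu/2)&=2^{-q}\int K\Big(\frac{y+z}2,\frac\mu2\Big)dy\\
&\ge2^{-q}K(z,\mu)^{1/2}\int K(y,0)^{1/2}dy\ \ge\ 2^{-q}\ee^{-3/2}\{f(z)/f^*\}^{1/2}.
\end{align*}
Hence $\mu^2\le8q\log2+12+4\log\{f^*/f(z)\}$, which also holds if $\mu=0$. By (F3), the mean of the right side is at most $(8\log2+4)q+12\le22q$. \done

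\sub{Proof of Theorem 4.1.} Work in the coordinates of Step 1. If $V=AU+\zeta$ with standard normal $\zeta$, the conditional density of $X$ given $V$ is proportional to the design density times
\[
\exp(u^\tau A^\tau V-u^\tau\Lambda u/2),\qquad\Lambda=A^\tau A. \tag{A.6}
\]
Given $X$, the sufficient statistic $A^\tau V$ is $N(\Lambda U,\Lambda)$. So $I(Z;V)$ and $b_V$ depend on $A$ only through $\Lambda$; we write them as $\mathcal I(\Lambda)$ and $b_\Lambda$. Joining two such variables with independent noises adds their matrices.

{\it Existence.} Let $V$ and $V'$ have matrices $\Lambda$ and $\Lambda'$ and independent noises. Then
\[
0\le\mathcal I(\Lambda+\Lambda')-\mathcal I(\Lambda)=I(Z;V'|V)\le I(U;V')\le\tfrac12\tr(\Lambda'\Sigma).
\]
Any two matrices $\Lambda_1,\Lambda_2$ lie below $\Lambda_1+\|\Lambda_1-\Lambda_2\|I_m$, so $\mathcal I$ is continuous. It is bounded by $I(Z;U)$, which is finite by (F3). Since $\pi(\Lambda)\to\infty$ as $\|\Lambda\|\to\infty$, the maximum of (4.1) is attained.

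{\it A derivative formula.} Let $W=\gamma^\tau U$ and $T_t=\sqrt t\,W+G_0$ with a new independent $G_0\sim N(0,1)$. We have $I(Z;T_t|V)=I(W;T_t|V)-I(W;T_t|Z,V)$ and
\[
E\Var(W|V,T_s)-E\Var(W|Z,V,T_s)=b^2_{\Lambda+s\gamma\gamma^\tau}(\gamma).
\]
Applying (F5) conditionally gives, for every $\Lambda\ge0$ and $t\ge0$,
\[
2\{\mathcal I(\Lambda+t\gamma\gamma^\tau)-\mathcal I(\Lambda)\}=2I(Z;T_t|V)=\int_0^tb^2_{\Lambda+s\gamma\gamma^\tau}(\gamma)\,ds . \tag{A.7}
\]
The integrand is continuous by dominated convergence.

{\it The bias.} From now on let $\Lambda$ be a maximizer. In both cases $\pi(\Lambda+t\gamma\gamma^\tau)-\pi(\Lambda)\le t\|\gamma\|^2$. By maximality, (A.7) is at most $\lambda t\|\gamma\|^2$. Letting $t\downarrow0$ gives $b_V^2(\gamma)\le\lambda\|\gamma\|^2$. For normal errors, take $t=\sigma^{-2}$ and $G_0=\varepsilon/\sigma$. Then $T_t=\eta/\sigma$, and $2\sigma^2I(Z;\eta|V)\le\lambda\|\gamma\|^2$.

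{\it The size of $V$.} Each eigenvalue $\alpha_i>0$ can be moved in both directions. Apply (A.7) with $\gamma=v_i$ and base point $\Lambda-\alpha_iv_iv_i^\tau$. The derivative of (4.1) in $\alpha_i$ vanishes, so
\[
b_V^2(v_i)=\lambda\quad\text{in case (i)},\qquad b_V^2(v_i)=\lambda/(1+\alpha_i)\quad\text{in case (ii)}.
\]
By (A.6), the conditional law of $(Z,U)$ given $V$ meets the assumptions of Lemma A.2, with $\Gamma=\Lambda^{1/2}$ in case (i) and $\Gamma=(I_m+\Lambda)^{1/2}$ in case (ii). Averaging over $V$,
\[
\sum_{i\le d}\|\Gamma v_i\|^2\,b_V^2(v_i)\le E\|\Gamma\{E(U|Z,V)-E(U|V)\}\|^2\le22q=\lambda k .
\]
In case (i) the left side is $\lambda\sum_i\alpha_i$, so $\df(V)=\sum_i\alpha_i/(1+\alpha_i)\le k$. In case (ii) it is $\lambda d$, so $d\le k$. \done

\sub{Lemma A.3} {\it Let $W=(Z',V')$ be log-concave on $\R^d$ with mean zero and identity covariance, where $Z'\in\R^q$. Then $I(Z';V')\le q\log(Cd)$.}

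\sub{Proof.} Let $f$ be the density of $W$. By (F3) and Markov's inequality, the convex set $\{f\ge \ee^{-4d}f^*\}$ has probability at least $3/4$. It contains the ball of radius $1/9$ about zero. Otherwise, separation would give a unit vector $x$ with $P(x^\tau W>1/9)\le1/4$, whereas (F2) bounds this probability below by $1/\ee-1/9>1/4$.

Put $\kappa=1/(2d)$. For every $w=(w_1,w')$ and $|t|\le1/9$, log-concavity gives
\[
f((1-\kappa)w+\kappa te_1)\ge f(w)^{1-\kappa}(\ee^{-4d}f^*)^\kappa\ge \ee^{-2}f(w).
\]
Let $\bar f$ be the density of the last $d-1$ coordinates $W'$. Integration over $t$ shows that $\sup_{w_1}f(w_1,w')\le Cd\,\bar f((1-\kappa)w')$. Since $(1-\kappa)^{1-d}\le2$, Jensen's inequality yields
\[
E\log\frac{f(W)}{\bar f(W')}\le\log\int\sup_{w_1}f(w_1,w')\,dw'\le\log(Cd).
\]
So each coordinate has conditional entropy at least $-\log(Cd)$ given all the others. By the chain rule, the entropy of $Z'$ given $V'$ is at least $-q\log(Cd)$. The entropy of $Z'$ is at most $(q/2)\log(2\pi \ee)$. \done

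\sub{Proof of Theorem 4.2.} Start from $V_0=\Cov(Z,U)\Sigma^{-1}U$, so that $Z'=Z-V_0$ is uncorrelated with $U$. Given $V_i$, let $\iota_i=\sup_\gamma I(Z;\gamma^\tau U|V_i)$. Form $V_{i+1}$ by appending an index that attains at least half of this supremum. The chain rule and Lemma A.3 give
\[
\frac12\sum_{i=0}^{k-q}\iota_i\le I(Z';V_{k-q+1}|V_0)\le I(Z';V_{k-q+1})\le q\log(Ck).
\]
Here the lemma is applied after removing redundant indices and standardizing the two uncorrelated blocks, so that $d\le q+k+1\le2k$. Hence some $V=V_i$ with $i\le k-q$ has at most $k$ components and
\[
\iota:=\sup_\gamma I(Z;\gamma^\tau U|V)\le Cq(\log k)/k .
\]

Let $W=\gamma^\tau U$ have variance 1, and let $W_t$ be $W$ clipped to $[-t,t]$. By (F2), $E(W-W_t)^2\le2\ee^{1-t}$. By Pinsker's inequality, $E\{E(W_t|Z,V)-E(W_t|V)\}^2\le2t^2\iota$. The map $W\mapsto E(W|Z,V)-E(W|V)$ is a contraction of $L_2$, so
\[
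b_V^2(\gamma)\le4t^2\iota+4\ee^{1-t}.
\]
The choice $t=\log k$ proves the first claim.

Under (C2), scale $\gamma$ so that $\gamma^\tau\Omega\gamma=1$. Let $\Delta=E(W|Z,V)-E(W|V)$, and let $\mathcal K$ be the Kullback--Leibler divergence of the law of $W$ given $(Z,V)$ from its law given $V$. The variational inequality for relative entropy, with (F4) applied given $V$, shows that $t\Delta\le\mathcal K+t^2/2$ for all $t$. Thus $\Delta^2\le2\mathcal K$, and $b_V^2(\gamma)\le2\iota$. \done

\sub{Proof of Corollary 5.1.} (i) By (5.1), $\|\gamma\|^2\le\|\gamma\|_{\ell_1}\max_j|\gamma_j|=o(n^{-1}\log p)$. Theorem 4.1 then gives $nb_V^2(\gamma)\to0$ and, for normal errors, $nI(Z;\eta|V)\to0$. Consider the law that keeps the distributions of $(Z,V)$ and $(\eta,V)$ but makes $Z$ and $\eta$ conditionally independent given $V$. For $n$ observations, the divergence of the true law from it is $nI(Z;\eta|V)$. Pinsker's inequality finishes the proof.

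(ii) Use the design (3.1) with $\delta=1/5$ and $N=2\max(k,q)=o(\log p)$. Theorem 3.2 gives an index $j$ with $b_V(e_j)\ge cN^{-1/2}$. Let
\[
t=(N/\log p)^{1/4}(n^{-1}\log p)^{1/2}=o(n^{(c_1-1)/2}).
\]
Set $\gamma_j=\pm t$, and spread the rest of the $\ell_1$ norm in (5.1) evenly over the other $m-1$ coordinates. Both choices of sign satisfy (5.1). As $b_V$ is a seminorm, one of them has
\[
\sqrt n\,b_V(\gamma)\ge\sqrt n\,t\,b_V(e_j)\ge c\,(\log p/N)^{1/4}\to\infty .
\]
\done

\head{References}

\begin{description}
\item Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M. and Taherijam, S. (2026). Omniprediction with the minimum number of linear scores. arXiv:2611.30625.

\item Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. {\it IEEE Trans. Inform. Theory}, {\bf 57}, 4940--4954.

\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\it J. Funct. Anal.}, {\bf 22}, 366--389.

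\item Chechik, G., Globerson, A., Tishby, N. and Weiss, Y. (2005). Information bottleneck for Gaussian variables. {\it J. Mach. Learn. Res.}, {\bf 6}, 165--188.

\item El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. {\it IEEE Trans. Inform. Theory}, {\bf 68}, 7423--7426.

\item Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. {\it Probab. Theory Related Fields}, {\bf 176}, 737--755.

\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory}, {\bf 51}, 1261--1282.

\item Hall, P. and Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. {\it Ann. Statist.}, {\bf 21}, 867--889.

\item Hu, L., Tian, K. and Yang, C. (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.

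\item Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. {\it Ann. Statist.}, {\bf 41}, 464--483.

\item Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. {\it Ann. Statist.}, {\bf 37}, 1272--1298.

\item Lin, L., Zhu, L. and Gai, Y. (2011). Estimation and inference for high-dimensional non-sparse models. arXiv preprint.

\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\it Random Structures Algorithms}, {\bf 30}, 307--358.

\item Montanari, A. (2008). Estimating random variables from random sparse observations. {\it Eur. Trans. Telecommun.}, {\bf 19}, 385--403.

\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)}, {\bf 34}, 335--343.

\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. {\it Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms}, 373--387.

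\item Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. {\it Bernoulli}, {\bf 24}, 565--591.

\item Tishby, N., Pereira, F. C. and Bialek, W. (1999). The information bottleneck method. {\it Proc. 37th Allerton Conference on Communication, Control and Computing}, 368--377.

\item Zahm, O., Cui, T., Law, K., Spantini, A. and Marzouk, Y. (2022). Certified dimension reduction in nonlinear Bayesian inverse problems. {\it Math. Comp.}, {\bf 91}, 1789--1835.
\end{description}

\end{document}
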